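# Lower bounds on Markov properties for mixed graphs with ribbons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sadeghi and Lauritzen showed that $m$-separation in any loopless mixed graph gives a compositional graphoid. For maximal ribbonless graphs they showed that, under the compositional graphoid axioms, one independence statement per missing edge implies the global Markov property. We determine how badly this fails when ribbons are allowed. For every $n\ge 8$ we construct a maximal simple graph on $n$ nodes, with only undirected and bidirected edges, having $2^{n-8}$ separations each of which is the only separation violated by some regular Gaussian distribution. Over loopless mixed graphs on $n$ nodes, the worst-case number of statements needed to imply the global Markov property is $\Theta(2^n)$ for regular Gaussian distributions and $\Theta(n2^n)$ for compositional graphoids. Verifying the global Markov property of a Gaussian distribution is coNP-complete, even for maximal graphs. For graphs without undirected edges, not assumed maximal, the worst-case number is $2^{n/2}$ up to a factor $O(n^2)$.

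## 1. Introduction

### 1.1. Introduction and motivation

The global Markov property of a graph on $n$ nodes may consist of exponentially many conditional independence statements. A pairwise Markov property replaces them by at most $\binom n2$, which makes the model easy to read and to check.

Sadeghi and Lauritzen [13] studied these properties for loopless mixed graphs under $m$-separation. They proved that every such graph induces a compositional graphoid. Their main theorem, that the pairwise and global properties are equivalent for compositional graphoids, was obtained for maximal graphs without certain configurations called ribbons. It is natural to ask whether this restriction can be removed by choosing other conditioning sets, allowing polynomially many statements, or considering only Gaussian distributions.

We show that it cannot be removed, even if all three concessions are made. Our main result is a maximal graph with only eight ribbons and with $2^{n-8}$ separations, none of which follows from all the other separations of the graph for regular Gaussian distributions. The graph is simple and has only undirected edges (lines) and bidirected edges (arcs). Either type of edge alone gives graphs with a pairwise Markov property.

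We also prove upper bounds. The table gives the worst-case size of a smallest set of separations that implies the global Markov property.

| Graphs on $n$ nodes | Compositional graphoids | Regular Gaussians |
|---|---|---|
| Maximal ribbonless [13] | at most $\binom n2$ | at most $\binom n2$ |
| Without lines (Theorem 4) | $2^{n/2}$, up to a factor $O(n^2)$ | $2^{n/2}$, up to a factor $O(n^2)$ |
| All loopless mixed graphs (Theorem 1, Corollary 1) | $\Theta(n2^n)$ | $\Theta(2^n)$ |

The upper bounds in the last row make no use of the graph. Thus, up to constant factors, graphs with ribbons can need as many statements as arbitrary independence models do.

### 1.2. Some earlier results on Markov properties

Pairwise and global properties are equivalent for undirected graphs under the graphoid axioms [11]. Bidirected graphs were treated in [8], and the theorem of [13] covers both classes for compositional graphoids. Lauritzen and Sadeghi [9] extended that theorem to maximal chain mixed graphs, using a separation criterion based on walks. For the walk criterion, Meek and Sadeghi [10] showed that a mixed graph in which every missing edge has a separating set is equivalent to an anterial graph, to which [9] applies. The walk criterion agrees with $m$-separation in the absence of lines, but can differ from it when an arrowhead meets a line. We use $m$-separation exactly as defined in [13], and our results show that it has no such theory.

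For acyclic directed mixed graphs, the ordered local Markov property [12] may have exponentially many statements; see [5, 6]. That count concerns one particular list, and by [13] a quadratic list suffices for those graphs under the compositional graphoid axioms. For cyclic directed graphs, the usual local property does not imply the global one [14], and many other properties are compared in [4]. Our lower bounds apply to every possible list. We know of no earlier superpolynomial bound of this kind for separation models under Gaussianity or the compositional graphoid axioms.

Boege and Kahle [2] constructed families of $\Theta(n2^n)$ statements that do not interact under the gaussoid axioms, without requiring them to come from a graph. Lemma 1 uses the same idea of non-interacting statements. Our upper bounds use the neighbourhood lattices of Amini, Aragam and Zhou [1] and Studený's linear representation of conditional independence [16].

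### 1.3. Structure of the paper

Section 2 gives the definitions. Section 3 characterises the pairs of nodes that can be separated in a graph with lines and arcs. Section 4 contains the bounds for compositional graphoids. In Section 5 we prove the main result and the results on computational complexity. Section 6 treats graphs without lines, in which all ribbons come from directed cycles.

## 2. Basic definitions and concepts

### 2.1. Mixed graphs and $m$-separation

A *loopless mixed graph* (LMG) has a finite node set $V$ and edges of three types between distinct nodes: lines $u-w$, arrows $u\to w$ and arcs $u\leftrightarrow w$. It is *simple* if no pair of nodes carries two edges. Paths have no repeated nodes. An inner node of a path is a *collider* if both its edges on the path have arrowheads at it. We write $\mathrm{an}(C)$ for the set of nodes from which a directed path of arrows leads into $C$.

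A path is *$m$-connecting* given $C$ if its colliders lie in $C\cup\mathrm{an}(C)$ and its other inner nodes lie outside $C$. For disjoint sets $A,B,C$, we write $A\perp_m B\mid C$ if no such path joins $A$ and $B$. These triples $\langle A,B\mid C\rangle$ are the *separations* of $G$, and they form the set $\mathcal J_m(G)$.

A *ribbon* is a three-node path with a collider $u$ such that:

1. no edge between the endpoints has the same pattern of arrowheads at the endpoints as the path;
2. $u$ or one of its descendants is an endpoint of a line or lies on a directed cycle.

A graph is *maximal* if adding an edge between non-adjacent nodes always changes $\mathcal J_m(G)$. Borrowing a term from [10], we call it *separable* if every two non-adjacent nodes are $m$-separated by some set. Separable graphs are clearly maximal. For ribbonless graphs the two notions agree [13, Lemma 4].

### 2.2. Independence models

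An *independence model* is a set $\mathcal J$ of statements $\langle A,B\mid C\rangle$, with $A,B,C\subseteq V$ disjoint, that includes all statements with $A$ or $B$ empty. We identify $\langle A,B\mid C\rangle$ with $\langle B,A\mid C\rangle$, and often write $u$ for $\{u\}$. The model is a *compositional graphoid* if it is closed under the following rules.

- *Decomposition* and *weak union*: $\langle A,B\cup D\mid C\rangle$ gives $\langle A,B\mid C\rangle$ and $\langle A,B\mid C\cup D\rangle$, respectively.
- *Contraction*: $\langle A,B\mid C\cup D\rangle$ and $\langle A,D\mid C\rangle$ give $\langle A,B\cup D\mid C\rangle$.
- *Intersection*: $\langle A,B\mid C\cup D\rangle$ and $\langle A,D\mid C\cup B\rangle$ give $\langle A,B\cup D\mid C\rangle$.
- *Composition*: $\langle A,B\mid C\rangle$ and $\langle A,D\mid C\rangle$ give $\langle A,B\cup D\mid C\rangle$.

A statement is *elementary* if $A$ and $B$ are singletons. In a compositional graphoid,
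$$
\langle A,B\mid C\rangle\in\mathcal J\iff\langle a,b\mid C\rangle\in\mathcal J\ \text{ for all }a\in A,\ b\in B. \tag{1}
$$

For every LMG, $\mathcal J_m(G)$ is a compositional graphoid [13, Theorem 1]. So is the set $\mathcal J(P)$ of conditional independences of a Gaussian distribution $P$ on $\mathbb R^V$ that is *regular*, meaning that its covariance matrix is positive definite [13, Section 2.3].

### 2.3. Bases of the global Markov property

A model $\mathcal J$ has the *global Markov property* for $G$ if $\mathcal J_m(G)\subseteq\mathcal J$. A set $L\subseteq\mathcal J_m(G)$ is a *basis* if every compositional graphoid containing $L$ has this property. It is a *Gaussian basis* if every $\mathcal J(P)$ containing $L$, with $P$ regular Gaussian, has this property. The members of $L$ need not be elementary.

Let $b(G)$ and $g(G)$ be the least sizes of a basis and of a Gaussian basis. Then $g(G)\le b(G)$. The main theorem of [13] gives $b(G)\le\binom n2$ for maximal ribbonless graphs on $n$ nodes.

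## 3. Separable graphs with lines and arcs

A *line–arc graph* is a simple LMG without arrows. In such a graph, a path is $m$-connecting given $C$ exactly when its inner nodes in $C$ are those at which two of its arcs meet.

A *barrier* for two nodes $u,w$ is a set $I\subseteq V\setminus\{u,w\}$ such that:

- **(B1)** no line joins two nodes of $I\cup\{u,w\}$;
- **(B2)** every path of arcs between $u$ and $w$ meets $I$.

The following criterion takes the place of the criterion by inducing paths in [13, Theorem 2].

**Proposition 1.** *Two nodes $u,w$ of a line–arc graph are $m$-separated by some set if and only if they have a barrier. If $I$ is a barrier, then $V\setminus(I\cup\{u,w\})$ separates them.*

*Proof.* Let $I$ be a barrier and put $C=V\setminus(I\cup\{u,w\})$. On a path between $u$ and $w$ that is $m$-connecting given $C$, both endpoints of any line lie outside $C$. By (B1) the path therefore consists of arcs. All its inner nodes are then in $C$, contrary to (B2).

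Conversely, suppose that $u\perp_m w\mid C$. Call a path from $u$ to $s$ *good* if its inner nodes satisfy the conditions for $m$-connection given $C$, and one of the following holds:

- the path is trivial;
- it ends in an arc and $s\in C$;
- it ends in a line and $s\notin C$.

A good path prolonged by an arc to a new node still satisfies the conditions on inner nodes.

Choose $S\subseteq V\setminus w$ maximal such that $u\in S$ and every node of $S$ is reached by a good path inside $S$. Let $I$ be the set of nodes outside $S$ joined to $S$ by an arc. For each $a\in I$ there is an $m$-connecting path $\pi_a$ from $u$ to $a$ that ends in an arc and has all its other nodes in $S$. Hence $w\notin I$, and (B2) follows. Also $I\cap C=\varnothing$, by the maximality of $S$.

It remains to check (B1). The nodes $u$ and $w$ are non-adjacent. A line from $a\in I$ to $w$ would prolong $\pi_a$ to an $m$-connecting path from $u$ to $w$. A line from $u$ to $a\in I$ would be a good path, so $a$ could be added to $S$. Finally, a line between $a,a'\in I$ would prolong $\pi_a$ to a good path to $a'$, and $\pi_{a'}$ to a good path to $a$. Both nodes could then be added to $S$ together. ∎

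## 4. Bases for compositional graphoids

### 4.1. Isolated statements

Call $\langle i,j\mid C\rangle\in\mathcal J$ *isolated* if, for every node $u\notin\{i,j\}$, neither $\langle i,u\mid C\setminus u\rangle$ nor $\langle j,u\mid C\setminus u\rangle$ belongs to $\mathcal J$.

**Lemma 1.** *An isolated statement of $\mathcal J_m(G)$ belongs to every basis.*

*Proof.* Let $s=\langle i,j\mid C\rangle$ be isolated. It suffices to show that $\mathcal J_m(G)\setminus\{s\}$ is a compositional graphoid.

Contraction, intersection and composition can have an elementary conclusion only when $B$ or $D$ is empty. The conclusion is then one of the premises.

Suppose that $s$ arises by decomposition or weak union from a different separation. After exchanging $i$ and $j$ if necessary, that separation has the form $\langle i,j\cup D\mid C'\rangle$ with $D\neq\varnothing$ and $C\in\{C',C'\cup D\}$. For $u\in D$, weak union and decomposition give $i\perp_m u\mid C\setminus u$. This contradicts isolation. ∎

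For example, take $i\leftrightarrow k\leftrightarrow j$ and join $n-3$ further nodes to $k$ by lines. For $n\geq4$ this tree is separable and has a single ribbon. All the separations $\langle i,j\mid C\rangle$ with $k\notin C$ are isolated, so $b(G)\ge2^{n-3}$.

### 4.2. The largest size of a smallest basis

The partition in the next proof is the neighbourhood lattice decomposition of [1, Theorem 3.2]. We include its short derivation.

**Lemma 2.** *Every compositional graphoid $\mathcal J$ on $n$ nodes is generated by at most $n2^{n-3}$ of its statements.*

*Proof.* For $i\in V$ and $S\subseteq V\setminus i$, put
$$
N=N_i(S)=\{j\ne i:\langle i,j\mid S\setminus j\rangle\in\mathcal J\}.
$$
Repeated intersection gives $\langle i,N\cap S\mid S\setminus N\rangle\in\mathcal J$, and repeated composition gives $\langle i,N\setminus S\mid S\rangle\in\mathcal J$. By contraction,
$$
\langle i,N\mid S\setminus N\rangle\in\mathcal J. \tag{2}
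$$

If $S'$ differs from $S$ only within $N$, then (2), weak union and decomposition give $N_i(S)\subseteq N_i(S')$. In particular $S$ differs from $S'$ only within $N_i(S')$, so the reverse inclusion also holds. The $n2^{n-1}$ pairs $(i,S)$ are therefore partitioned into blocks. The block of $(i,S)$ consists of the $2^{|N|}$ pairs $(i,S')$ just described, and all of them give the same statement (2).

Form a list as follows.

- For each block with $|N|\ge2$, list (2) and assign the block to it.
- For each $\langle i,j\mid C\rangle\in\mathcal J$ with $N_i(C)=\{j\}$ and $N_j(C)=\{i\}$, list this statement and assign to it the blocks of $(i,C)$ and $(j,C)$.

Each listed statement receives at least four pairs, and no pair is assigned twice. So the list has at most $n2^{n-3}$ members. Every elementary statement of $\mathcal J$ is listed or follows from a listed statement (2). By composition, the list generates $\mathcal J$. ∎

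**Theorem 1.** *Every LMG on $n$ nodes satisfies $b(G)\le n2^{n-3}$. For every $n\ge5$ there is a separable line–arc graph on $n$ nodes with*
$$
b(G)\ge\Big\lfloor\frac{n-2}{3}\Big\rfloor\,2^{n-5}.
$$

*Proof.* The upper bound follows from Lemma 2.

For the lower bound, let $r=\lfloor(n-2)/3\rfloor$. Take nodes $h,c$ and $i_t,j_t,k_t$ for $1\le t\le r$, with edges
$$
h\leftrightarrow c,\qquad c\leftrightarrow k_t,\qquad h-k_t,\qquad i_t\leftrightarrow k_t\leftrightarrow j_t .
$$
At most two spare nodes remain, and we join each of them to $h$ by a line.

The graph is separable by Proposition 1. A non-adjacent pair containing a spare node has the empty barrier. A pair within $\{c,i_t,j_t\}$ has the barrier $\{k_t\}$. Every other non-adjacent pair has the barrier $\{c\}$.

Fix $t$, and let $C$ contain $c$ and none of $h,i_t,j_t,k_t$. There are $2^{n-5}$ such sets. The only path between $i_t$ and $j_t$ has the collider $k_t$, so $i_t\perp_m j_t\mid C$. Every other node $u$ is reached from $i_t$ by an initial segment of one of the following paths, where $s\ne t$:
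$$
\begin{array}{ll}
i_t\leftrightarrow k_t-h\leftrightarrow c, & \\
i_t\leftrightarrow k_t-h-u, & u=k_s\text{ or }u\text{ spare},\\
i_t\leftrightarrow k_t-h-k_s\leftrightarrow u, & u\in\{i_s,j_s\},\ k_s\notin C,\\
i_t\leftrightarrow k_t-h\leftrightarrow c\leftrightarrow k_s\leftrightarrow u,\quad & u\in\{i_s,j_s\},\ k_s\in C.
\end{array}
$$
That segment is $m$-connecting given $C\setminus u$. The same holds with $j_t$ in place of $i_t$. Hence all $r2^{n-5}$ of these separations are isolated, and Lemma 1 applies. ∎

## 5. Bases for Gaussian distributions

Theorem 1 gives no lower bound for Gaussian distributions, which obey further rules. For instance, if $\langle i,j\mid C\rangle$ and $\langle i,j\mid C\cup u\rangle$ hold in a regular Gaussian distribution, then $u$ is independent of $i$ or of $j$ given $C$; see [2]. The tree of Section 4.1 and the graphs of Theorem 1 break this rule. We therefore construct distributions directly.

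### 5.1. Two Gaussian constructions

The first construction gives a dependence that appears for only one pattern of conditioning. Given a sequence of nodes and a set $K$ of its inner nodes, call two distinct nodes outside a set $D$ *linked given $D$* if every node strictly between them lies in $D$ exactly when it lies in $K$.

**Lemma 3.** *For every sequence $(u_0,\dots,u_r)$ of distinct nodes and every set $K$ of its inner nodes, there is a regular Gaussian vector $Y$ indexed by these nodes with the following property. Two coordinates are dependent given $Y_D$ if and only if their nodes are linked given $D$.*

*Proof.* Form a directed acyclic graph as follows. For $0\le s<r$, put $u_s\to u_{s+1}$ if $u_s\notin K$. If $u_s\in K$, put $u_s\leftarrow q_s\to u_{s+1}$ with a new node $q_s$.

This graph is a path whose colliders are the nodes of $K$, and these have no children. So two of the original nodes are $d$-connected given $D$ exactly when they are linked given $D$. Every directed acyclic graph has a regular Gaussian distribution whose conditional independences are exactly its $d$-separations [15, Chapter 3]. Take its marginal on the original nodes. ∎

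For line–arc graphs, Lemma 3 also shows that statements outside $\mathcal J_m(G)$ cannot occur in any list equivalent to the global property for Gaussians. Indeed, apply the lemma to a path that $m$-connects $u$ and $w$ given $C$, with $K$ its set of colliders, and make all other variables independent. The resulting distribution is globally Markov and violates $\langle u,w\mid C\rangle$.

The second construction adds a node $p$ so that dependence can pass through a collider $k$ when neither $k$ nor $p$ is conditioned on. Let $Y$ be a centred regular Gaussian vector indexed by $U$, with covariance matrix $\Sigma=(\sigma_{uw})$. Let $k\in U$ satisfy $\sigma_{kk}=1$. With $Z$ an independent standard Gaussian variable, set
$$
X_u=Y_u+\sigma_{uk}Z\quad(u\in U),\qquad X_p=Z. \tag{3}
$$
The vector $X$ is regular Gaussian. Write $\sigma_{uw\mid D}$ and $\tau_{uw\mid D}$ for the conditional covariances of $Y$ and of $X$, respectively.

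**Lemma 4.** *Let $D\subseteq U$ and $u,w\in U\setminus D$.*

*(a) We have $\tau_{uw\mid D\cup p}=\sigma_{uw\mid D}$.*

*(b) If $k\in D$, then $\tau_{uw\mid D}=\sigma_{uw\mid D}$ and $\tau_{up\mid D}=0$.*

*(c) If $k\notin D$, then*
$$
\tau_{uw\mid D}=\sigma_{uw\mid D}+\frac{\sigma_{uk\mid D}\,\sigma_{kw\mid D}}{2-\sigma_{kk\mid D}},\qquad
\tau_{up\mid D}=\frac{\sigma_{uk\mid D}}{2-\sigma_{kk\mid D}} .
$$

*Proof.* Given $Z$, the vector $X_U$ is a translate of $Y$. This proves (a).

Let $e$ be the $k$th unit vector. The covariance matrix of $X_U$ is $\Sigma+\Sigma ee^{\top}\Sigma$, with inverse $\Sigma^{-1}-\frac12ee^{\top}$. The conditional covariance matrix given $X_D$ is the inverse of the submatrix of $\Sigma^{-1}-\frac12ee^{\top}$ on $U\setminus D$. If $k\in D$, this submatrix is the same as for $Y$. If $k\notin D$, the formula for inverting a rank-one update gives the first identity in (c). The denominator is positive because $\sigma_{kk\mid D}\le1$.

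Finally, $X_p-\frac12X_k=\frac12(Z-Y_k)$ is uncorrelated with $X_U$, and so is independent of it. Thus $\tau_{up\mid D}$ is zero if $k\in D$, and equals $\frac12\tau_{uk\mid D}$ otherwise. The remaining identities follow. ∎

### 5.2. A graph with exponentially many indispensable separations

For $n\ge8$, let $G_n$ have the nodes $i,j,x,y,c,k,l,p$ together with $W=\{v_1,\dots,v_{n-8}\}$. Its arcs are
$$
x\leftrightarrow c\leftrightarrow k\leftrightarrow j\leftrightarrow x,\qquad i\leftrightarrow x,\qquad y\leftrightarrow c,\qquad j\leftrightarrow l\leftrightarrow p .
$$
Its lines are $k-p$, $c-l$, and one line between every two nodes of $\{x,y\}\cup W$. This is a line–arc graph. For every $n$ it has eight ribbons: three with collider $x$, three with collider $c$, and one each with collider $k$ and $l$.

We can now prove the main result.

**Theorem 2.** *For $n\ge 8$ the graph $G_n$ is separable, and hence maximal. For every $T\subseteq W$, the statement*
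$$
s_T=\langle i,j\mid T\cup c\rangle
$$
*is a separation of $G_n$, and there is a regular Gaussian distribution $P_T$ with*
$$
\mathcal J_m(G_n)\setminus\mathcal J(P_T)=\{s_T\}.
$$

*Proof.* We divide the proof into four parts.

*Part I: $G_n$ is separable.* No arc meets $W$, so a non-adjacent pair meeting $W$ has the empty barrier. The other 17 non-adjacent pairs have the following barriers, and Proposition 1 applies.

| Pairs | Barrier |
|---|---|
| $ij,\ ic,\ ik,\ il,\ ip$ | $\{x\}$ |
| $yi,\ yj,\ yk,\ yp$ | $\{c\}$ |
| $lx,\ ly,\ lk,\ px,\ pc$ | $\{j\}$ |
| $pj$ | $\{l\}$ |
| $xk$ | $\{c,j\}$ |
| $cj$ | $\{x,k\}$ |

*Part II: $s_T$ is a separation.* Suppose that a path from $i$ to $j$ is $m$-connecting given $T\cup c$. Its last edge is an arc from $x$, $k$ or $l$. None of these nodes is in $T\cup c$, so the preceding edge must be a line. This excludes $x$, because the path begins with $i\leftrightarrow x$.

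If the last inner node is $l$, the path ends with $c-l\leftrightarrow j$. If it is $k$, the path ends with $p-k\leftrightarrow j$. The only other edge at $p$ comes from $l$, and $l$ can only have been reached from $c$, so the path ends with $c-l\leftrightarrow p-k\leftrightarrow j$. In both cases $c$ is a non-collider in the conditioning set, a contradiction.

*Part III: the distribution and its elementary statements.* Let $U=\{i,x,y,c,k,j\}\cup W$. Apply Lemma 3 to
$$
(i,\ x,\ v_1,\dots,v_{n-8},\ y,\ c,\ k,\ j),\qquad K=T\cup\{c,k\}.
$$
Centre the resulting vector $Y$ and scale it so that $\sigma_{kk}=1$. Define $X_U$ and $X_p$ by (3), and let $X_l$ be an independent standard Gaussian variable. Let $P_T$ be the joint distribution.

Given $D=T\cup c$, both $i$ and $j$ are linked to $k$. They are not linked to each other, since $k\in K\setminus D$. Lemma 4(c) gives $\tau_{ij\mid D}\ne0$, so $P_T$ violates $s_T$.

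Now suppose that $X_u$ and $X_w$ are dependent given $X_C$, and that $\langle u,w\mid C\rangle\ne s_T$. We show that $u$ and $w$ are $m$-connected given $C$. Neither node is $l$. Put $D=C\cap U$; in what follows, "linked" means linked given $D$.

*Case 1: $u,w\in U$ are linked.* If both lie in $W$, they are adjacent. Otherwise they are the endpoints of a subpath of one of
$$
i\leftrightarrow x-y\leftrightarrow c\leftrightarrow k\leftrightarrow j,\qquad
i\leftrightarrow x-v_t,\qquad
v_t-y\leftrightarrow c\leftrightarrow k\leftrightarrow j .
$$
The inner nodes of this subpath lie between $u$ and $w$ in the sequence, and its colliders are its inner nodes in $K$. So it is $m$-connecting given $C$.

*Case 2: one of the nodes, say $w$, is $p$.* By Lemma 4, $k\notin C$ and $\sigma_{uk\mid D}\ne0$. If $u=k$, the nodes are adjacent. Otherwise $u$ is linked to $k$, and we append the line $k-p$ to the path from $u$ to $k$ constructed in Case 1.

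*Case 3: $u,w\in U$ are not linked.* Here $\sigma_{uw\mid D}=0$. By Lemma 4, $k,p\notin C$ and $\sigma_{uk\mid D}\,\sigma_{kw\mid D}\ne0$. Hence $u$ and $w$ both differ from $k$ and are linked to $k$. If both preceded $k$ in the sequence, they would be linked to each other. We may thus assume that $w=j$ and that $u$ precedes $k$. There are four possibilities.

*Case 3.1: $u=c$.* Use $c-l\leftrightarrow j$ if $l\notin C$, and $c\leftrightarrow k-p\leftrightarrow l\leftrightarrow j$ if $l\in C$.

*Case 3.2: $u=y$ or $u\in W$.* Since $u$ is linked to $k$, we have $y\notin C$ and $c\in C$. If $x\notin C$, use $u-x\leftrightarrow j$. If $x\in C$, use $y\leftrightarrow c\leftrightarrow x\leftrightarrow j$, preceded by the line $u-y$ when $u\in W$.

*Case 3.3: $u=x$.* Then $u$ and $j$ are adjacent.

*Case 3.4: $u=i$.* Since $i$ is linked to $k$, we have $D=T\cup c$. As $p\notin C$ and the statement is not $s_T$, it follows that $l\in C$. Then
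$$
i\leftrightarrow x-y\leftrightarrow c\leftrightarrow k-p\leftrightarrow l\leftrightarrow j
$$
is $m$-connecting given $C$.

Thus $s_T$ is the only elementary separation violated by $P_T$.

*Part IV: general statements.* Suppose that $P_T$ violates a separation $\langle A,B\mid C\rangle$. By (1) and Part III, $C=T\cup c$, and we may assume that $i\in A$ and $j\in B$.

If $B$ contained a node $u\ne j$, then $\langle i,u\mid C\rangle$ and $\langle i,j\mid C\cup u\rangle$ would be elementary separations other than $s_T$. They would hold in $P_T$, and contraction and decomposition would give $s_T\in\mathcal J(P_T)$, which is false. So $B=\{j\}$, and in the same way $A=\{i\}$. ∎

**Corollary 1.** *For $n\ge8$, the maximum of $g(G)$ over LMGs on $n$ nodes satisfies*
$$
2^{n-8}\le\max_G g(G)\le2^n-n-1 .
$$
*The same bounds hold for the maximum over separable line–arc graphs.*

*Proof.* By Theorem 2, every Gaussian basis of $G_n$ contains all $2^{n-8}$ statements $s_T$.

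For the upper bound we use the linear representation of [16]. For a positive definite correlation matrix $R$, put $f(A)=\log\det R_{AA}$, so that $f(A)=0$ when $|A|\le1$. If $\rho$ is the partial correlation of $i$ and $j$ given $C$, then
$$
f(C\cup i)+f(C\cup j)-f(C\cup\{i,j\})-f(C)=-\log(1-\rho^2).
$$
Each elementary statement therefore asserts that a linear form in the $2^n-n-1$ values $f(A)$, $|A|\geq2$, vanishes. Among the forms of the elementary separations of $G$, choose a maximal linearly independent set. If these forms vanish, then all of them do. By (1), the chosen separations form a Gaussian basis. ∎

### 5.3. Verifying the global Markov property

For maximal ribbonless graphs, the pairwise property gives a polynomial-time check of the global property from a rational covariance matrix. With ribbons, one might still hope for an efficient check that does not use a list of statements. We show that there is none unless $\mathrm P=\mathrm{NP}$.

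**Theorem 3.** *(a) It is NP-complete to decide whether a line–arc graph is separable.*

*(b) Given a separable line–arc graph and a rational positive definite covariance matrix, it is coNP-complete to decide whether the Gaussian distribution has the global Markov property. This remains true if a separating set is supplied for every missing edge.*

*Proof.* *Membership.* For (a), a list of barriers is a certificate. For (b), a violated elementary separation certifies failure, provided that $u\perp_m w\mid C$ can be decided in polynomial time. This is done by a standard reduction to matching; compare [17].

Replace each node $v\ne u,w$ by two copies $v',v''$ joined by a matching edge. The *ports* of an edge at its endpoint $v$ are defined as follows.

- If $v\in\{u,w\}$, the only port is $v$.
- If $v\in C$, an arc has both copies as ports and a line has none.
- Otherwise, an arc has the port $v'$ and a line has both copies as ports.

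For each edge, join every port at one end to every port at the other. An augmenting path from $u$ to $w$ projects to an $m$-connecting path, and every $m$-connecting path lifts to an augmenting path. Their existence is decidable in polynomial time [3].

*Hardness of (a).* Let $\varphi$ be a formula in conjunctive normal form with three literals per clause and no complementary literals within a clause. We encode it as in Karp's reduction to the clique problem [7]. The graph $H$ has nodes $i,j$ and, for each clause $s$, a *branch*
$$
i\leftrightarrow a_{s1}\leftrightarrow a_{s2}\leftrightarrow a_{s3}\leftrightarrow j
$$
whose inner nodes represent the literals of the clause. Lines join nodes that represent complementary literals.

A barrier for $i,j$ is a choice of at least one literal from each clause with no complementary pair. It exists exactly when $\varphi$ is satisfiable.

Every other non-adjacent pair $u,w$ has a barrier. If they lie on a common branch, take all the other nodes of that branch. Otherwise take $\{i,j\}\setminus\{u,w\}$. So $H$ is separable exactly when $\varphi$ is satisfiable.

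*Hardness of (b).* Form $H'$ from $H$ by replacing each arc $i\leftrightarrow a_{s1}$ with $i\leftrightarrow z_s\leftrightarrow a_{s1}$. Add a branch $i\leftrightarrow k\leftrightarrow j$, and a node $p$ joined by lines to $k$ and to every $z_s$. The rule just given still provides barriers for all non-adjacent pairs except $i,j$. That pair has the barrier consisting of $k$ and all the $z_s$. So $H'$ is separable, with explicit separating sets.

Let $(Y_i,Y_k,Y_j)$ have unit variances, $\sigma_{ik}=\sigma_{kj}=\frac12$ and $\sigma_{ij}=0$. Define $X_i,X_k,X_j,X_p$ by (3), and let the other variables be independent standard Gaussians. Only pairs within $\{i,k,j,p\}$ can be dependent, and $k$ is adjacent to the other three nodes.

A set that separates $p$ from $i$ or from $j$ contains $k$, so the corresponding independence holds by Lemma 4(b). A set that separates $i$ from $j$ omits $k$. By Lemma 4(a) and (c), the corresponding independence holds exactly when the set contains $p$. Hence the global property fails exactly when $i$ and $j$ are separated in $H'$ by a set omitting $p$. We show that this happens exactly when $\varphi$ is satisfiable.

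Suppose that $I$ is a barrier for $i,j$ in $H$, and let $C$ consist of all nodes of $H'$ outside $I\cup\{i,j,k,p\}$. A path from $i$ to $j$ through $p$ has some $z_s\in C$ as a non-collider. Every line other than $k-p$ has an endpoint in $C$. So an $m$-connecting path would be a branch. Every branch has a collider outside $C$, and therefore $C$ separates $i$ and $j$.

Conversely, let $C$ separate $i$ and $j$ in $H'$, with $p\notin C$. Then $k\notin C$. Suppose that a path from $i$ to $j$ in $H$ were $m$-connecting given the part of $C$ in $H$. Replace its first edge $i\leftrightarrow a_{s1}$ by
$$
i\leftrightarrow z_s\leftrightarrow a_{s1}\ \text{ if }z_s\in C,\qquad
i\leftrightarrow k-p-z_s\leftrightarrow a_{s1}\ \text{ if }z_s\notin C .
$$
The result is $m$-connecting given $C$ in $H'$, a contradiction. So $i$ and $j$ can be separated in $H$, and $\varphi$ is satisfiable. ∎

In a maximal ribbonless graph, the anterior sets of [13] provide a separating set for each missing edge. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time rule does this for all separable line–arc graphs. Otherwise one could run the rule within its time bound on an arbitrary line–arc graph, check the output, and so decide separability.

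## 6. Graphs without lines

Graphs without lines are the path diagrams of linear structural equation models with feedback and correlated errors. Their ribbons come only from directed cycles. We show that such ribbons also force exponentially large bases, and we determine the exponent.

Call a set $A$ *ancestral* if $\mathrm{an}(A)\subseteq A$. Let $G^A$ be the undirected graph on $A$ in which two nodes are adjacent if a path of $G$ within $A$ joins them and all its inner nodes are colliders. We use two known results.

- In an LMG without lines, $i\perp_m j\mid C$ if and only if $C$ separates $i$ and $j$ in $G^A$, where $A$ is the smallest ancestral set containing $\{i,j\}\cup C$ [4, Section 2.5].
- If a compositional graphoid contains $\langle i,j\mid A\setminus\{i,j\}\rangle$ for all non-adjacent pairs of an undirected graph on $A$, then it contains all separations of that graph [11]. Composition is not needed for this.

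The lower bound joins copies of the four-node feedback graph in [14] by arcs. The upper bound selects a subset of the ancestral undirected pairwise statements of [4].

**Theorem 4.** *Let $n\ge2$ and $r=\lfloor n/2\rfloor-1$. Every LMG on $n$ nodes without lines satisfies $b(G)\le\binom n2 2^{r}$, and some such graph satisfies $g(G)\ge2^{r}$.*

*Proof.* *Upper bound.* Let $L$ consist of the separations $\langle i,j\mid A\setminus\{i,j\}\rangle$ for which $A$ is an ancestral set containing $i,j$ and every node of $A\setminus\{i,j\}$ has a child in $A$.

Following children within such a set leads to $i$, to $j$ or to a directed cycle. So, given $i$ and $j$, the set $A$ is determined by which of the non-trivial strongly connected components avoiding $i$ and $j$ it contains. There are at most $r$ such components, and hence $|L|\le\binom n22^r$.

Let $\mathcal J\supseteq L$ be a compositional graphoid. We prove by induction on $|A|$ that $\mathcal J$ contains all elementary separations whose nodes lie in an ancestral set $A$. By the induction hypothesis and the two quoted results, it suffices to prove that
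$$
s(i,j):=\langle i,j\mid A\setminus\{i,j\}\rangle\in\mathcal J
$$
whenever $i$ and $j$ are non-adjacent in $G^A$. Let $F$ be the set of nodes of $A$ with no child in $A$. We use a second, downward induction on $|F\cap\{i,j\}|$.

If $F\subseteq\{i,j\}$, then $s(i,j)\in L$. Otherwise choose $l\in F\setminus\{i,j\}$ and put $D=A\setminus\{i,j,l\}$. The set $A\setminus l$ is ancestral, and $i,j$ are non-adjacent in $G^{A\setminus l}$. So $\langle i,j\mid D\rangle\in\mathcal J$ by the first induction.

Every edge within $A$ that meets $l$ has an arrowhead at $l$. If $l$ were adjacent in $G^A$ to both $i$ and $j$, we could join the two corresponding paths where they first meet. This would make $i$ and $j$ adjacent in $G^A$. By symmetry, assume that $l$ is not adjacent to $i$.

- If $j\in F$, then $A\setminus j$ is ancestral, and $\langle i,l\mid D\rangle\in\mathcal J$ by the first induction. Composition gives $\langle i,\{j,l\}\mid D\rangle\in\mathcal J$.
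- If $j\notin F$, then $s(i,l)=\langle i,l\mid D\cup j\rangle\in\mathcal J$ by the second induction. Contraction gives $\langle i,\{j,l\}\mid D\rangle\in\mathcal J$.

In both cases weak union gives $s(i,j)\in\mathcal J$. Taking $A=V$ and using (1) shows that $L$ is a basis.

*Lower bound.* First let $n$ be even. Take nodes $i,j$ and $a_t,a'_t$ for $1\le t\le r$. Put arcs between all pairs in $\{i,a_1,\dots,a_r\}$ and between all pairs in $\{j,a'_1,\dots,a'_r\}$. Add the arrows $a_t\to a'_t$ and $a'_t\to a_t$ for every $t$.

Let $u$ be $i$ or $a_s$ with $s\ne t$. For every conditioning set, one of the paths $u\leftrightarrow a_t\to a'_t$ and $u\leftrightarrow a_t\leftarrow a'_t$ is $m$-connecting. By symmetry, $i,j$ is the only pair that can be separated.

If $C$ contains exactly one of $a_t,a'_t$, then one of $i\leftrightarrow a_t\to a'_t\leftrightarrow j$ and $i\leftrightarrow a_t\leftarrow a'_t\leftrightarrow j$ is $m$-connecting. So every separating set has the form
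$$
C_T=\{a_t,a'_t:t\in T\},\qquad T\subseteq\{1,\dots,r\}.
$$

Each $C_T$ does separate $i$ and $j$. An $m$-connecting path between them would use an arrow between some $a_t$ and $a'_t$. Its tail is a non-collider, so $t\notin T$. Since $C_T$ is ancestral, its head must also be a non-collider. The other edge of the path at the head must then be the reverse arrow, which repeats a node.

Apply Lemma 3 to $(i,a_1,\dots,a_r,j)$ with $K=\{a_t:t\in T\}$, and make all other variables independent. This distribution violates $\langle i,j\mid C_T\rangle$ and no other separation. Thus $g(G)\ge2^r$.

For odd $n$, add an isolated node $z$ with an independent variable. By (1), a separation violated by the distribution for $T$ has conditioning set $C_T$ or $C_T\cup z$. Different sets $T$ therefore still require different members of a Gaussian basis. ∎

For $r\geq1$, the graph used for this lower bound is not separable. This is unavoidable, since by the results of [9, 10] recalled in Section 1.2, a separable graph without lines has a basis of size at most $\binom n2$. Theorems 1 and 2 show that separability gives no such bound once arrowheads may meet lines.
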